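# THE PRICE OF STRONG CONVERGENCE FOR FIRST-ORDER METHODS WITH PRESCRIBED COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity regularization makes methods for monotone variational inequalities converge in norm, but slows them down. We prove a converse for methods with prescribed linear coefficients, of arbitrary signs and with unbounded memory. Suppose that the evaluation points of such a method converge in norm to a solution of every solvable monotone $L$-Lipschitz problem in an infinite-dimensional Hilbert space. If the method stays bounded under summable errors, then on some finite system of linear inequalities the distances from these points to their limit are not summable, so the convergence is not linear. If the method is absolutely stable (a Lyapunov-type condition), then it must eventually discard all but a vanishing fraction of the weight given to past evaluations. If it is also explicit, then its error on the scalar equations $\mu x=0$ admits no uniform bound $O((\mu n)^{-q})$ with $q>1$, while $q=1$ is attained. As applications, the unregularized projected reflected gradient method and the fast Krasnosel'skiĭ–Mann method can fail to converge strongly.

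**Key Words and Phrases:** Variational inequality, monotone operator, strong convergence, viscosity method, linear convergence, saturation.

**2020 Mathematics Subject Classification:** 47J20, 47J25, 65K15, 90C25.

## 1. Introduction

Let $H$ be a separable infinite-dimensional real Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Given a closed convex set $C\subset H$ and a monotone Lipschitz continuous mapping $A:H\to H$, we are interested in the problem

$$\text{find } u\in C \text{ such that } \langle Au,v-u\rangle\ge0\quad\forall v\in C. \tag{1.1}$$

Its solution set $S$ is always assumed to be nonempty, and $P_C$ denotes the metric projection onto $C$.

The extragradient method of Korpelevich [13] and the projected reflected gradient method of Malitsky [16] converge weakly to a point of $S$. On well-behaved problems they converge linearly [16, 20]. To obtain convergence in norm, Maingé [15] added a viscosity term involving a strict contraction $Q$:

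$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=P_C\big(\alpha_nQx_n+(1-\alpha_n)x_n-\lambda_nAy_n\big). \tag{1.2}$$

His theorem requires, among other conditions,

$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{1.3}$$

This device goes back to Halpern [11], and it also underlies recent anchored methods (see [7]). It has a cost. Even on a strongly monotone problem, the error is typically no smaller than a multiple of $\alpha_n$, which is not summable.

It is natural to ask whether this cost can be avoided. A better combination of reflection, inertia and partial anchoring might conceivably converge in norm on all problems and remain fast on easy ones.

The negative results known to us concern particular schemes. They were obtained for the Krasnosel'skiĭ–Mann iteration by Genel and Lindenstrauss [9], for gradient flows by Baillon [2], for the proximal method by Güler [10], and for alternating projections by Hundal [12] (see also [4]). Bauschke and Tung [5] recently treated Cesàro means of firmly nonexpansive iterates. Likewise, saturation theorems such as those of Plato [17] describe the limitations of a given regularization method. Lower bounds for whole classes of methods with prescribed coefficients appear in Arjevani and Shamir [1], but they concern iteration complexity rather than the mode of convergence.

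In this paper we show that, for stable methods with prescribed coefficients, strong convergence itself forces the slowdown. We also obtain a necessary condition for strong convergence that can be read off from the coefficients. No Fejér monotonicity is assumed, which matters for (1.2), as stressed in [15].

Two ideas in the proofs are classical. The first, used in the counterexamples above, is that a vector can be turned by many small steps with almost no loss of norm. The second is the gliding hump argument of summability theory. The new difficulty is to steer a method whose dynamics are unknown and which may undo its earlier steps.

## 2. The considered methods and the main results

### 2.1. Linear methods and test problems.

A method for (1.1) must in particular handle the case $C=H$, and this is the only case we need. We use the matrix description of algorithms familiar from [8].

**Definition 2.1.** A *linear method* is an array of real numbers $(h_{nj})_{0\le j\le n}$ with $h_{00}=0$ and $h_{nn}\ge0$. Given $A$ and $x_0$, it generates

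$$x_n=x_0-\sum_{j\le n}h_{nj}Ax_j. \tag{2.1}$$

It is *explicit* if $h_{nn}=0$ for all $n$.

The sequence $(x_n)$ lists all points at which $A$ is evaluated. When $h_{nn}>0$, the point $x_n$ is computed by a resolvent. We set $h_{nj}=0$ for $j>n$ and write $(hg)_n=\sum_jh_{nj}g_j$ for any sequence $g$.

For $L>0$, let $\mathcal A_L$ be the set of $L$-Lipschitz gradients of convex functions on $H$ that have a minimizer. By the Baillon–Haddad theorem [3], each $A\in\mathcal A_L$ satisfies

$$\langle Ax-Ay,x-y\rangle\ge L^{-1}|Ax-Ay|^2. \tag{2.2}$$

Let $\mathcal P_L\subset\mathcal A_L$ consist of the finite (possibly empty) sums

$$Ax=\sum_i\mu_i\langle\nu_i,x\rangle_+\,\nu_i,\qquad \ell(A):=\sum_i\mu_i|\nu_i|^2<L, \tag{2.3}$$

where $t_+=\max\{t,0\}$, $\mu_i>0$, and the *normals* $\nu_i$ are linearly independent. For such an operator, $Ax=0$ is the finite system of inequalities $\langle\nu_i,x\rangle\le0$, and the iterates stay in a finite-dimensional space.

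An *output rule* is a sequence of continuous maps $\Theta_n:H^{n+1}\to H$ such that $\Theta_n(z_0,\dots,z_n)\to z$ whenever $z_n\to z$. Examples are the last iterate and the Cesàro mean.

**Definition 2.2.** A linear method is *strongly convergent at level $L$* if:

(S1) for all $A\in\mathcal P_L$ and $x_0\in H$, the sequence $(x_n)$ converges to a zero $x_\infty$ of $A$;

(S2) there is an output rule such that $\Theta_n(x_0,\dots,x_n)$ converges in norm for all $A\in\mathcal A_L$ and $x_0\in H$.

Both conditions hold if $(x_n)$ converges in norm to a solution of every solvable monotone $L$-Lipschitz problem. They are preserved when $L$ is decreased.

### 2.2. Stability conditions and main results.

Let $(w_n)$ be a sequence of positive weights.

**Definition 2.3.** A linear method *tolerates errors* with weights $(w_n)$ at level $L$ if the sequence

$$x_n=x_0-\sum_{j\le n}h_{nj}(Ax_j+\varepsilon_j) \tag{2.4}$$

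is bounded for all $A\in\mathcal A_L$, $x_0\in H$ and $(\varepsilon_n)\subset H$ with $\sum_nw_n|\varepsilon_n|<\infty$.

For example, the extragradient method with step $\lambda<1/L$ has this property with $w_n=1$. An exact step does not increase the distance to a solution, and two errors $\varepsilon,\varepsilon'$ alter the step by at most $\lambda(|\varepsilon|+|\varepsilon'|)$. The property persists if each step is averaged with $x_0$.

Our first result says that a strongly convergent method cannot always converge as fast as the errors it tolerates.

**Theorem 2.1.** *Suppose that, at some level $L$, a linear method is strongly convergent and tolerates errors with weights $(w_n)$. Then there exist $A\in\mathcal P_L$ and $x_0\in H$ such that*

$$\sum_nw_n|x_n-x_\infty|=\infty.$$

*In particular, if $(w_n)$ grows at most polynomially, then $(x_n)$ does not converge R-linearly on this problem.*

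The next condition is the one studied for feedback systems in control theory (compare [14]).

**Definition 2.4.** A linear method is *absolutely stable* if there are $\kappa>0$ and $M\ge1$ such that, for any $z_0\in H$ and $(g_n)\subset H$, the sequence $z_n=z_0-(hg)_n$ satisfies

$$\langle g_n,z_n\rangle\ge\kappa|g_n|^2\ \text{ for all } n\quad\Longrightarrow\quad|z_n|\le M|z_0|\ \text{ for all } n. \tag{2.5}$$

With $z_n=x_n-u$ and $g_n=Ax_n$, this says that boundedness follows from inequality (2.2) at a solution $u$ alone, when $L\le1/\kappa$. Define

$$\bar h_j=\sup_n|h_{nj}|,\qquad \Lambda_J=\sup_n\sum_{j<J}|h_{nj}|,\qquad \Pi_J=\sup_{|\sigma_j|\le1}\ \liminf_{n\to\infty}\sum_{j<J}h_{nj}\sigma_j.$$

Thus $\Lambda_J$ is the largest total weight ever given to the first $J$ evaluations, and $\Pi_J$ measures the weight they keep permanently. If the limits $h_{\infty j}=\lim_nh_{nj}$ exist, then $\Pi_J=\sum_{j<J}|h_{\infty j}|$.

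**Theorem 2.2.** *Let a linear method be absolutely stable and strongly convergent at some level $L$. Then:*

(a) *$\Lambda_J\to\infty$ and $\Pi_J/\Lambda_J\to0$ as $J\to\infty$;*

(b) *there exist $A\in\mathcal P_L$ and $x_0\in H$ such that $\sum_n\bar h_n|Ax_n|=\infty$.*

*If the method is explicit, then its coefficients are bounded. Hence $\Pi_J=o(J)$, and $\sum_n|Ax_n|=\infty$ for the problem in* (b).

The slowdown is visible even on scalar equations. For $Ax=\mu x$ with $\mu>0$, write $x_n=R_n(\mu)x_0$.

**Theorem 2.3.** *Let an explicit linear method be absolutely stable and strongly convergent at some level. Let $\omega:[0,\infty)\to(0,\infty)$ be nonincreasing and integrable. Then, for every sufficiently small $\mu>0$, there is $n$ such that*

$$|R_n(\mu)|>\omega(\mu n).$$

*In particular, neither a bound $O(e^{-c\mu n})$ with $c>0$ nor a bound $O((\mu n)^{-q})$ with $q>1$ holds uniformly in $n$ and small $\mu$.*

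The following fact explains why discarding past evaluations amounts to anchoring at $x_0$.

**Proposition 2.1.** *Let a linear method be absolutely stable, and assume that the limits $h_{\infty j}$ exist. Let $A\in\mathcal A_{1/\kappa}$ have a zero set $S$ with nonempty interior, and suppose that $x_n\to x_\infty\in S$ in norm. Then*

$$x_\infty=P_S\Big(x_0-\sum_jh_{\infty j}Ax_j\Big),$$

*and the series converges absolutely. If all $h_{\infty j}$ vanish, then $x_\infty=P_Sx_0$.*

### 2.3. Consequences for specific methods.

**Corollary 2.1.** *Consider (1.2) with $C=H$, $Q\equiv x_0$, $x_{-1}=x_0$, and prescribed parameters such that*

$$0<\inf_n\lambda_n\le\sup_n\lambda_n<\infty,\qquad\sup_n|\theta_n|<\infty,\qquad0\le\alpha_n\le\tfrac12.$$

*Then $(y_n)$ is generated by an explicit absolutely stable method. If $\sum_n\alpha_n<\infty$, then for every $L>0$ there are $A\in\mathcal A_L$ and $x_0$ such that $(x_n)$ does not converge in norm to a solution.*

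Thus, in this setting, the divergence of the series in (1.3) is needed for strong convergence itself, even if no particular solution is sought. The case $\alpha_n=0$ includes the method of [16].

**Corollary 2.2.** *Let $\lambda>0$, $\vartheta\in(0,1)$ and $(\alpha_n)\subset[0,1]$. The method with moving anchor*

$$a_0=x_0,\qquad a_{n+1}=a_n-\vartheta\lambda Ax_n,\qquad x_{n+1}=\alpha_na_{n+1}+(1-\alpha_n)(x_n-\lambda Ax_n) \tag{2.6}$$

*is not strongly convergent at any level. The same holds, for each $p>2$, for the method*

$$(n+p)(x_{n+1}-x_n)=n(x_n-x_{n-1})-\tfrac{\lambda p}{2}Ax_n-\lambda n(Ax_n-Ax_{n-1})\qquad(n\ge0). \tag{2.7}$$

Recursion (2.7) is the fast Krasnosel'skiĭ–Mann method, whose weak convergence was proved by Boţ and Nguyen [6].

**Remark 2.1 (line searches).** The level $L$ may be arbitrarily small. Our results therefore apply to line searches with capped step-sizes whose tests always succeed for small $L$. Procedure PRGS of [15] is of this type: for small $L$, its steps do not depend on $A\in\mathcal A_L$ or on $x_0$.

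**Remark 2.2 (sharpness).** Halpern's method

$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)(x_n-Ax_n),\qquad\alpha_n\in[0,1], \tag{2.8}$$

satisfies (2.5) with $\kappa=1/2$ and $M=1$. Under (1.3) it converges in norm to a solution for each $A\in\mathcal A_1$, since $I-A$ is averaged [18]. For $\alpha_n=1/(n+2)$ and $\mu\le1$,

$$R_n(\mu)=\frac1{n+1}\sum_{j\le n}(1-\mu)^j\le\frac1{\mu(n+1)}.$$

So the exponent $q=1$ is attained in Theorem 2.3.

For $A\in\mathcal P_1$, Hoffman's error bound for linear inequalities shows that $d_n=\operatorname{dist}(x_n,S)$ satisfies $d_{n+1}\le\rho d_n+\alpha_nd_0$ for some $\rho<1$. Hence $|Ax_n|=O(\alpha_n)$ if $\alpha_{n+1}/\alpha_n\to1$. Every such nonsummable rate is therefore attained on $\mathcal P_1$, and summability is the exact threshold in Theorem 2.2(b) for explicit methods.

**Remark 2.3 (scope).** The conclusions concern the whole sequence of evaluation points, and a subsequence may converge faster. We do not bound the number of inequalities in Theorems 2.1 and 2.2(b).

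The assumption of prescribed coefficients cannot be dropped from Theorem 2.2(b). Indeed, take $\alpha_n=|Ax_n|/(1+\sum_{j\le n}|Ax_j|)$ in (2.8). If $\sum_j|Ax_j|=\infty$, then (1.3) holds. Otherwise $\sum_n|x_{n+1}-x_n|<\infty$. In both cases the iterates converge in norm to a solution. On $\mathcal P_1$ the first case is impossible, since it would give $\alpha_n=o(d_n)$ and hence geometric decay of $d_n$.

The theorems, the proposition and the corollaries are proved in Section 5.

## 3. Estimates and preliminaries

### 3.1. Preliminaries.

**Lemma 3.1.** *Fix $A\in\mathcal A_L$, $x_0$ and $n$. Let $G$ be monotone and $\eta$-Lipschitz with $G0=0$, and let $(x_j)$ and $(x_j')$ be the iterates for $A$ and $A+G$. Then $x_n'\to x_n$ as $\eta\to0$, uniformly in $G$.*

*Proof.* The resolvent of $h_{nn}A$ is nonexpansive, so

$$|x_n'-x_n|\le\sum_{j<n}|h_{nj}|\big(L|x_j'-x_j|+\eta|x_j'|\big)+h_{nn}\eta\big(|x_n|+|x_n'-x_n|\big).$$

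The claim follows by induction. □

**Lemma 3.2.** *Suppose that the method tolerates errors with weights $(w_n)$ at level $L$. Then each $\bar h_j$ is finite. Moreover, there is $M\ge1$ such that (2.4) implies*

$$|x_n-u|\le M\Big(|x_0-u|+\sum_jw_j|\varepsilon_j|\Big)$$

*for all $n$, all $A\in\mathcal A_L$ and all zeros $u$ of $A$.*

*Proof.* For the first claim, take $A=0$ and a single nonzero error.

Suppose that the second claim fails. The class $\mathcal A_L$ and the recursion (2.4) are preserved by translations and dilations. Hence, for each $k\ge1$, there are $A_k\in\mathcal A_L$ with $A_k0=0$ and a perturbed sequence such that

$$|x_0^k|+\sum_jw_j|\varepsilon_j^k|\le2^{-k},\qquad\sup_n|x_n^k|\ge k.$$

The direct sum of the $A_k$ acts on $\ell^2(H)\cong H$ and belongs to $\mathcal A_L$. The errors $\varepsilon_j=(\varepsilon_j^k)_k$ satisfy $\sum_jw_j|\varepsilon_j|\le1$. Since (2.4) acts componentwise, the iterates starting from $(x_0^k)_k$ are unbounded, a contradiction. □

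### 3.2. General estimates for absolutely stable methods.

In this subsection we assume (2.5).

**Lemma 3.3.** *We have $\bar h_j\le(M+1)(\kappa+h_{jj})$. If* (S1) *holds at some level, then $\Lambda_J\to\infty$.*

*Proof.* Take $g_j=z_0/(\kappa+h_{jj})$ and $g_n=0$ for $n\ne j$. Then $z_j=\kappa g_j$, so (2.5) applies and gives the first claim.

Suppose that $\Lambda_J\le\Lambda$ for all $J$. Take $|x_0|=1$ and $Ax=\mu\langle x_0,x\rangle_+x_0$. For small $\mu$ we have $|x_n|\le M$, and hence $|x_n-x_0|\le\mu M\Lambda\le1/2$. This contradicts (S1), since $\operatorname{dist}(x_0,S)=1$. □

For a real sequence $a$, put

$$\|a\|=\sup_n\Big(\kappa|a_n|+\sum_j|h_{nj}||a_j|\Big)\ \le\ \kappa\sup_n|a_n|+\sum_j\bar h_j|a_j|. \tag{3.1}$$

The next lemma turns the bound (2.5) into an energy estimate.

**Lemma 3.4.** *Let $z_n=z_0-(hg)_n$ and $J\le\infty$. Let $a,b$ be nonnegative sequences vanishing for $n\ge J$, with $\|b\|<\infty$. Assume that*

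$$\langle g_n,z_n\rangle\ge\kappa|g_n|^2+a_n-b_n\qquad(n<J),$$

*and set $D=(|z_0|^2+4\|b\|)^{1/2}$. Then $|z_n|\le MD$ for $n<J$, and $\|a\|\le4M^2D^2$.*

*Proof.* By truncation we may assume that $J<\infty$ and $g_n=0$ for $n\ge J$. Then $\|a\|<\infty$ by Lemma 3.3. Given signs $\sigma_n=\pm1$, define (with $0/0=0$)

$$\xi_n=\frac{b_n}{\sqrt{\|b\|}},\quad t_n=2\sqrt{\|b\|}-(h\xi)_n,\qquad\xi_n'=\frac{\sigma_na_n}{\sqrt{\|a\|}},\quad t_n'=-(h\xi')_n.$$

By (3.1), we have $t_n-\kappa\xi_n\ge\sqrt{\|b\|}$ and $|t_n'-\kappa\xi_n'|\le\sqrt{\|a\|}$. Therefore

$$\xi_n(t_n-\kappa\xi_n)\ge b_n,\qquad\xi_n'(t_n'-\kappa\xi_n')\ge-a_n.$$

Thus $G_n=(g_n,\xi_n,\xi_n')$ and $Z_n=(z_n,t_n,t_n')$ satisfy the hypothesis of (2.5) in $H\times\mathbb R^2\cong H$, with $|Z_0|=D$. It follows that $\kappa|G_n|\le|Z_n|\le MD$ for all $n$, which gives the first claim.

Now fix $m$ and choose the signs so that $\sigma_jh_{mj}=|h_{mj}|$. We obtain

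$$\kappa a_m+\sum_j|h_{mj}|a_j=\sqrt{\|a\|}\,\big(\kappa|\xi_m'|+|t_m'|\big)\le2MD\sqrt{\|a\|}.$$

Taking the supremum over $m$ gives the second claim. □

Although the coefficients may be negative, a late nonnegative input cannot have a significant lasting negative effect.

**Lemma 3.5.** *For each $\epsilon>0$ there is $N(\epsilon)$ with the following property. If $\chi$ is a nonnegative sequence that tends to zero, vanishes for $n<N(\epsilon)$ and satisfies $\|\chi\|<\infty$, then*

$$\limsup_n(h\chi)_n\ge-\epsilon\|\chi\|.$$

*Proof.* Suppose that this fails for some $\epsilon$. We can then choose successively integers $N_1<N_2<\cdots$ and nonnegative sequences $\chi^i$ such that $\|\chi^i\|=1$, $\chi^i_n=0$ for $n<N_i$, and

$$(h\chi^i)_n+\kappa\chi^i_n\le-\epsilon\qquad(n\ge N_{i+1}).$$

The left-hand side is zero for $n<N_i$ and at most $1$ for all $n$.

Put $g=\chi^1+\dots+\chi^I$ and $z_n=1-(hg)_n$. Each $n$ belongs to at most one interval $[N_i,N_{i+1})$, so $z_n\ge\kappa g_n\ge0$. Hence (2.5) gives $z_n\le M$. On the other hand, $z_n\ge1+I\epsilon$ for $n\ge N_{I+1}$. This is a contradiction for large $I$. □

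## 4. Divergence analysis

In this section the method satisfies (S1) at level $L$, and each $\bar h_j$ is finite. We fix $x_0$ with $|x_0|=2$.

### 4.1. Chains of inequalities.

For $A\in\mathcal P_L$, let $s(A)$ be the limit of the iterates, and put $\gamma^i_n=\mu_i\langle\nu_i,x_n\rangle_+$. Then $x_n=x_0-\sum_i(h\gamma^i)_n\nu_i$. Since the normals are independent, the limits $m_i(A)=\lim_n(h\gamma^i)_n$ exist, and

$$s(A)=x_0-\sum_im_i(A)\nu_i,\qquad\langle\nu_i,s(A)\rangle\le0\ \text{ for all } i. \tag{4.1}$$

We move $s(A)$ by adding slightly violated inequalities one at a time. Fix $\tau\in(0,1]$, $r\in(0,1/8]$ and $\delta\in(0,r]$. Let $A^0\in\mathcal P_L$ be such that $s^0=s(A^0)$ satisfies $|s^0|>1$, and index its normals by integers $i\le0$. Put $\hat s=s^0/|s^0|$. Choose orthonormal vectors $e,e_1,e_2,\dots$ orthogonal to $x_0$ and to these normals, and hence to $\hat s$.

A *chain* $A^0,A^1,\dots$ is built as follows, with $s^k=s(A^k)$. It stops at the first $k$ such that $|s^k-s^0|>r$. If $|s^{k-1}-s^0|\le r$, we set

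$$\nu_k=e+\tau e_k+\beta_k\hat s,\qquad\beta_k=\frac{\delta-\langle e,s^{k-1}\rangle}{\langle\hat s,s^{k-1}\rangle},\qquad A^kx=A^{k-1}x+\mu_k\langle\nu_k,x\rangle_+\nu_k, \tag{4.2}$$

where $\mu_k>0$ is to be chosen, subject to $\ell(A^k)<L$.

The vector $e_k$ is orthogonal to $x_0$ and to all earlier normals, and hence to $s^{k-1}$. In particular, the normals remain independent. Since $|\langle e,s^{k-1}\rangle|\le r$ and $\langle\hat s,s^{k-1}\rangle\ge1/2$, we have

$$\langle\nu_k,s^{k-1}\rangle=\delta,\qquad\langle\nu_k,e\rangle=1,\qquad|\beta_k|\le4r,\qquad1\le|\nu_k|\le2. \tag{4.3}$$

Let $(x_n^k)_n$ denote the iterates for $A^k$. We will use the two conditions

$$\sup_n|x_n^k-x_n^{k-1}|\le K\delta, \tag{4.4a}$$

$$-\langle e,s^k\rangle\ge ck\delta. \tag{4.4b}$$

### 4.2. A criterion for divergence.

**Lemma 4.1.** *Suppose that there are constants $\tau$, $r$, $K\ge1$ and $c>0$ with the following property. For all $A^0$ and $\delta$ as above, there is a rule for building a chain which at each step offers arbitrarily small values of $\mu_k$, all satisfying (4.4). Then* (S2) *fails.*

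*Proof.* (A) We first show that, if $\mu_k$ is small enough and satisfies (4.4a), then

$$|\langle s^{k-1},s^k-s^{k-1}\rangle|\le C_0\delta^2\sqrt k, \tag{4.5}$$

where $C_0$ depends only on $A^0$, $K$ and $\tau$.

Put $d_i=m_i(A^k)-m_i(A^{k-1})$, with $m_k(A^{k-1})=0$. The vector $s^k-s^{k-1}=-\sum_id_i\nu_i$ has norm at most $K\delta$. Its components along $e_1,\dots,e_k$ give $\tau^2\sum_{i\ge1}d_i^2\le K^2\delta^2$. Consequently,

$$\sum_{i\ge1}|d_i|\le\frac{K\delta\sqrt k}{\tau},\qquad\Big|\sum_{i\le0}d_i\nu_i\Big|\le\frac{3K\delta\sqrt k}{\tau}.$$

The normals of $A^0$ are independent, so $\sum_i|d_i|\le C_1\delta\sqrt k$, where $C_1$ depends only on $A^0$, $K$ and $\tau$.

Call an index $i<k$ *slack* if $\langle\nu_i,s^{k-1}\rangle<-K\delta|\nu_i|$. By (4.1) and (4.3), every other index $i\le k$ satisfies $|\langle\nu_i,s^{k-1}\rangle|\le K\delta|\nu_i|$. These other indices contribute at most $C_1K\max_i|\nu_i|\,\delta^2\sqrt k$ to the left-hand side of (4.5).

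For a slack index $i$, there is $N$, independent of $\mu_k$, such that $\langle\nu_i,x_n^{k-1}\rangle<-K\delta|\nu_i|$ for $n\ge N$. By (4.4a), $\gamma^i_n$ then vanishes for $n\ge N$, for both $A^{k-1}$ and $A^k$. Therefore

$$|d_i|\le\mu_i|\nu_i|\sum_{j<N}\bar h_j|x_j^k-x_j^{k-1}|.$$

By Lemma 3.1, this tends to zero with $\mu_k$. The slack indices thus contribute at most $\delta^2$ for small $\mu_k$, which proves (4.5).

(B) Let $\eta>0$. Build a chain according to the rule, taking $\mu_k$ so small that (4.5) holds and $\mu_k|\nu_k|^2\le2^{-k}\eta$. By (4.4b), the chain stops at some $k\le1+r/(c\delta)$. Summing (4.5) gives

$$|s^k|^2\ge|s^0|^2-2C_0\delta^2k^{3/2}=|s^0|^2-O(\sqrt\delta).$$

For small $\delta$, we have thus extended $A^0$ to an operator $A^k\in\mathcal P_L$ such that

$$\ell(A^k)-\ell(A^0)\le\eta,\qquad|s(A^k)|>1,\qquad|s(A^k)-s(A^0)|>r.$$

(C) Fix an output rule, and start with $B_0=0$, for which $s(B_0)=x_0$. Given $B_p\in\mathcal P_L$ with $|s(B_p)|>1$, choose $n_p\ge p$ such that the output for $B_p$ at time $n_p$ is at distance less than $r/4$ from $s(B_p)$.

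By Lemma 3.1 and the continuity of $\Theta_{n_p}$, there is $\eta_p>0$ such that this remains true for $B_p+G$, whenever $G$ is monotone and $\eta_p$-Lipschitz with $G0=0$. For $p\ge1$ we also require $\eta_p\le\eta_{p-1}/2$. Let $B_{p+1}$ be the extension of $B_p$ given by (B) with $\eta=\eta_p/2$.

The limit $B$ of the $B_p$ is a series of the form (2.3) with $\sum_i\mu_i|\nu_i|^2\le L$. It is the gradient of $\frac12\sum_i\mu_i\langle\nu_i,\cdot\rangle_+^2$ and vanishes at $0$, so $B\in\mathcal A_L$. Moreover, $B-B_p$ is monotone and $\eta_p$-Lipschitz. Hence the outputs for $B$ at times $n_p$ and $n_{p+1}$ are more than $r/2$ apart, for every $p$. They do not converge. □

### 4.3. The effect of one additional inequality.

Consider one step of a chain. Write $A=A^{k-1}$, $A'=A^k$, $s=s^{k-1}$, $\nu=\nu_k$ and $\mu=\mu_k$. Let $(x_n)$ and $(x_n')$ be the iterates for $A$ and $A'$. With $\gamma_n=\mu\langle\nu,x_n'\rangle_+$, we have

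$$x_n'-x_n=-(hg)_n,\qquad g_n:=A'x_n'-Ax_n=(Ax_n'-Ax_n)+\gamma_n\nu. \tag{4.6}$$

**Lemma 4.2.** *Under the assumptions of Lemma 3.2, suppose that $\sum_nw_n|x_n-s|<\infty$. Then (4.4a) holds with $K=2M+1$ for all small $\mu$.*

*Proof.* Put $y_n=s+x_n'-x_n$. By (4.6), this is the perturbed sequence (2.4) for $A'$, with starting point $s$ and errors

$$\varepsilon_n=A'x_n'-A'y_n-Ax_n.$$

Since $As=0$, we have $|\varepsilon_n|\le2L|x_n-s|$. For fixed $n$, Lemma 3.1 shows that $\varepsilon_n\to0$ as $\mu\to0$. By dominated convergence, $\sum_nw_n|\varepsilon_n|\le\delta$ for small $\mu$.

Every normal has a nonnegative inner product with $e$. Hence $u=s-\delta e$ is a zero of $A'$, by (4.1) and (4.3). Lemma 3.2 gives $|y_n-u|\le2M\delta$, and the claim follows. □

For the rest of this section, assume that the method is absolutely stable and that $2\kappa L\le1$. By (2.2) and $\mu|\nu|^2<L$,

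$$\langle Ax_n'-Ax_n,x_n'-x_n\rangle\ge2\kappa|Ax_n'-Ax_n|^2,\qquad\gamma_n\langle\nu,x_n'\rangle=\gamma_n^2/\mu\ge2\kappa|\gamma_n\nu|^2.$$

Adding these inequalities yields

$$\langle g_n,x_n'-x_n\rangle\ge\kappa|g_n|^2-\gamma_n\langle\nu,x_n\rangle. \tag{4.7}$$

**Lemma 4.3.** *Suppose that $\tau=1$, or that $\sum_n\bar h_n|Ax_n|<\infty$. Then (4.4a) holds with $K=3M+2$ for all small $\mu$.*

*Proof.* Take $v=e_k$ in the first case and $v=e$ in the second, so that $\langle\nu,v\rangle=1$. Put $z_n=x_n'-x_n+2\delta v$. By (4.7), we have $\langle g_n,z_n\rangle\ge\kappa|g_n|^2-b_n$, where

$$b_n=\gamma_n\big(\langle\nu,x_n\rangle-2\delta\big)_++2\delta\langle Ax_n-Ax_n',v\rangle_+.$$

For fixed $n$, $b_n\to0$ as $\mu\to0$. The first term vanishes beyond an index independent of $\mu$, since $\langle\nu,x_n\rangle\to\delta$.

If $v=e_k$, the second term is zero. If $v=e$, it is at most $2\delta|Ax_n|$, because $\langle Ax_n',e\rangle\ge0$. This bound is independent of $\mu$, tends to zero, and is summable with weights $\bar h_n$.

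In both cases, (3.1) shows that $\|b\|\to0$ as $\mu\to0$. Lemma 3.4 then gives $|z_n|\le3M\delta$ for small $\mu$, which proves the claim. □

The last lemma shows that the new inequality stays violated for a long time. Put $K=3M+2$ and $c_0=1/(3600M^2(K+1))$.

**Lemma 4.4.** *Let $\tau=1$, and choose $N$ such that $|\langle\nu,x_n\rangle-\delta|\le\delta/4$ for $n\ge N$. If $J$ is large enough and $\mu=c_0/\Lambda_J$, then*

$$\langle\nu,x_n'\rangle>\delta/2\qquad(N\le n<J).$$

*Proof.* By Lemma 3.3, $\mu\to0$ as $J\to\infty$. Put $b_n=\gamma_n\langle\nu,x_n\rangle_+$ for $n<J$, and $b_n=0$ otherwise. The terms with $n<N$ tend to zero with $\mu$. For $n\ge N$, Lemma 4.3 gives $b_n\le4(K+1)\mu\delta^2$. Hence, for large $J$,

$$\|b\|\le4(K+1)\mu\delta^2(\Lambda_J+\kappa)+o(1)\le9(K+1)c_0\delta^2.$$

Apply Lemma 3.4 to $z_n=x_n'-x_n$, using (4.7) and $z_0=0$. We get $|x_n'-x_n|\le2M\sqrt{\|b\|}\le\delta/10$ for $n<J$. Thus $\langle\nu,x_n'\rangle\ge3\delta/4-\delta/5>\delta/2$ for $N\le n<J$. □

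## 5. Proofs of the main results

In the proof of Theorem 2.2 we decrease $L$, if necessary, so that $2\kappa L\le1$.

### 5.1. Proofs of Theorem 2.1 and Theorem 2.2(b).

Suppose that the series in the statement converges for every $A\in\mathcal P_L$. By Lemma 4.2 or Lemma 4.3, respectively, (4.4a) holds at each step of every chain for all small $\mu_k$. The constant $K$ does not depend on $\tau$ or $r$, so we may choose $\tau=4r=1/(4K)$. By (4.1)–(4.3),

$$0\ge\langle\nu_k,s^k\rangle=\delta+\langle\nu_k,s^k-s^{k-1}\rangle\ge\delta+\langle e,s^k-s^{k-1}\rangle-(\tau+4r)K\delta.$$

Thus $\langle e,s^k-s^{k-1}\rangle\le-\delta/2$, and (4.4b) holds with $c=1/2$. Lemma 4.1 now contradicts (S2). □

### 5.2. Proof of Theorem 2.2(a).

Lemma 3.3 gives $\Lambda_J\to\infty$, and also the boundedness of the coefficients in the explicit case. Suppose that, for some $\vartheta>0$, we have $\Pi_J>\vartheta\Lambda_J$ for all $J$ in an infinite set $\mathcal J$. We verify the hypothesis of Lemma 4.1 with

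$$\tau=1,\qquad r=1/8,\qquad K=3M+2,\qquad c=\vartheta c_0/4.$$

(A) *The rule.* Given $A^0$ and $\delta$, put $\epsilon=c\delta/(40M^2+2)$. At step $k$, choose $N_k\ge N(\epsilon)$ as in Lemma 4.4. Then take $\mu_k=c_0/\Lambda_{J_k}$, where $J_k\in\mathcal J$ is so large that (4.4a) holds and

$$J_k>N_k,\qquad\Lambda_{J_k}\ge\kappa,\qquad(4M+1)\mu_k\Lambda_{N_k}\le c\delta/2, \tag{5.1}$$

$$\langle\nu_i,x_n^k\rangle>\delta/2\qquad(1\le i\le k,\ \ N_i\le n<J_i). \tag{5.2}$$

Every sufficiently large $J_k\in\mathcal J$ is suitable. Indeed, (4.4a) follows from Lemma 4.3, and the case $i=k$ of (5.2) is Lemma 4.4. The finitely many strict inequalities with $i<k$ hold for $A^{k-1}$, and they persist by Lemma 3.1.

(B) *A bound on the inputs.* Fix $k$, and let $x_n$ and $\gamma^i_n$ refer to $A^k$. Since $A^k0=0$, we have $|x_n|\le2M$, and hence $\gamma^i_n\le4M\mu_i$ for $i\ge1$. Moreover,

$$\langle A^kx_n,x_n+e\rangle\ge\kappa|A^kx_n|^2+\sum_{i=1}^k\gamma^i_n.$$

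As $|x_0+e|^2=5$, Lemma 3.4 gives

$$\|\gamma^i\|\le20M^2\qquad(1\le i\le k). \tag{5.3}$$

(C) *Each inequality has a lasting effect.* Fix $i\in\{1,\dots,k\}$. Since $J_i\in\mathcal J$, there is a sequence $\sigma$, vanishing for $j\ge J_i$, such that $|\sigma_j|\le1$ and $\liminf_n(h\sigma)_n\ge\vartheta\Lambda_{J_i}$. The sequence $\pi=\frac12\mu_i\delta\,\sigma$ satisfies

$$\liminf_n(h\pi)_n\ge2c\delta,\qquad\|\pi\|\le c_0\delta\le1.$$

Write $\gamma^i=\pi+\xi+\chi$, where $\xi$ is supported in $[0,N_i)$ and $\chi$ in $[N_i,\infty)$. We have $|\xi_j|\le(4M+1)\mu_i$, so (5.1) gives $|(h\xi)_n|\le c\delta/2$ for all $n$.

The sequence $\chi$ is nonnegative by (5.2), and it tends to zero by (S1). By (5.3), $\|\chi\|\le20M^2+1$. Lemma 3.5 therefore yields $\limsup_n(h\chi)_n\ge-c\delta/2$. Passing to the limit along a subsequence that realizes this upper limit, we obtain

$$m_i(A^k)=\lim_n(h\gamma^i)_n\ge2c\delta-\tfrac12c\delta-\tfrac12c\delta=c\delta.$$

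Finally, (4.1) gives $-\langle e,s^k\rangle=\sum_{i=1}^km_i(A^k)\ge ck\delta$. This is (4.4b), and Lemma 4.1 contradicts (S2). □

### 5.3. Proof of Theorem 2.3.

By Lemma 3.3, $|h_{nj}|\le\bar h:=(M+1)\kappa$. Choose $T>0$ such that $\bar h\int_T^\infty\omega\le1/2$.

Suppose that some $\mu\in(0,1]$ satisfies $|R_n(\mu)|\le\omega(\mu n)$ for all $n$, and put $J=\lceil T/\mu\rceil+1$. Then

$$\mu\sum_jh_{nj}R_j(\mu)=1-R_n(\mu)\to1,\qquad\mu\sum_{j\ge J}|h_{nj}R_j(\mu)|\le\bar h\int_T^\infty\omega\le\tfrac12.$$

Taking $\sigma_j=R_j(\mu)/\omega(0)$ shows that $\Pi_J\ge1/(2\mu\,\omega(0))$. Also $\Lambda_J\le\bar hJ\le\bar h(T+2)/\mu$. Hence $\Pi_J/\Lambda_J$ is bounded below by a positive constant independent of $\mu$. By Theorem 2.2(a), this is impossible for small $\mu$.

For the final assertion, note that $|R_n(\mu)|\le M$ when $\mu\le1/\kappa$. So either of the stated bounds would provide an admissible function $\omega$. □

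### 5.4. Proof of Proposition 2.1.

Put $g_n=Ax_n$, and let $S$ contain the closed ball with center $u$ and radius $\rho>0$. If $g_n\ne0$, apply (2.2) to $x_n$ and $u+\rho g_n/|g_n|$. This gives

$$\langle g_n,x_n-u\rangle\ge\kappa|g_n|^2+\rho|g_n|,$$

which also holds if $g_n=0$. By Lemma 3.4, the sequence $(|g_n|)$ has finite norm (3.1). Fatou's lemma then gives $\sum_j|h_{\infty j}||g_j|<\infty$.

The numbers $\chi_n=\langle g_n,x_\infty-u\rangle\ge(\rho-|x_n-x_\infty|)|g_n|$ are eventually nonnegative, tend to zero, and satisfy $\|\chi\|<\infty$. Put $a_N=x_0-\sum_{j<N}h_{\infty j}g_j$. For each $\epsilon>0$ and all large $N$, Lemma 3.5 gives

$$\langle a_N-x_\infty,x_\infty-u\rangle=\lim_n\sum_{j\ge N}h_{nj}\chi_j\ge-\epsilon\|\chi\|.$$

Hence $a=\lim_Na_N$ satisfies $\langle a-x_\infty,x_\infty-u\rangle\ge0$ for every interior point $u$ of $S$. These points are dense in $S$, so $x_\infty=P_Sa$. □

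### 5.5. Proofs of the corollaries.

*Proof of Corollary 2.1.* Replace $Ay_n$ in (1.2) by arbitrary vectors $g_n$ satisfying $\langle g_n,y_n\rangle\ge\kappa|g_n|^2$, where $\kappa=\sup_n\lambda_n(2+3\theta_n^2)$. Put $\dot x_n=x_n-x_{n-1}$ and $V_n=|x_n|^2+\frac13|\dot x_n|^2$. Since $\dot x_{n+1}=\alpha_n(x_0-x_n)-\lambda_ng_n$,

$$V_{n+1}=(1-\alpha_n)|x_n|^2+\alpha_n|x_0|^2-\alpha_n|x_0-x_n|^2-2\lambda_n\langle g_n,x_n\rangle+\tfrac43|\dot x_{n+1}|^2.$$

Young's inequality gives

$$\tfrac43|\dot x_{n+1}|^2\le2\alpha_n^2|x_0-x_n|^2+4\lambda_n^2|g_n|^2,$$

$$-2\lambda_n\langle g_n,x_n\rangle\le(6\lambda_n^2\theta_n^2-2\lambda_n\kappa)|g_n|^2+\tfrac16|\dot x_n|^2.$$

As $\alpha_n\le1/2$, we obtain $V_{n+1}\le(1-\alpha_n)V_n+\alpha_n|x_0|^2$. Thus $V_n\le|x_0|^2$, and $|y_n|^2\le(1+3\theta_n^2)|x_0|^2$. Since $y_0=x_0$, this proves absolute stability.

Next, $x_n=x_0-\sum_{j<n}\lambda_j\prod_{j<i<n}(1-\alpha_i)\,g_j$. Since $(\theta_n)$ is bounded, the coefficients of $(y_n)$ have the limits

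$$h_{\infty j}=\lambda_j\prod_{i>j}(1-\alpha_i).$$

If $\sum_n\alpha_n<\infty$, these limits are bounded away from zero, so $\Pi_J\ne o(J)$. By Theorem 2.2, the method is not strongly convergent at any level. It remains to note that convergence of $(x_n)$ implies convergence of $(y_n)$ to the same point. □

*Proof of Corollary 2.2.* Replace $Ax_n$ in (2.6) by $g_n$, and put $q_n=x_n-a_n$. Then

$$q_{n+1}=(1-\alpha_n)\big(q_n-(1-\vartheta)\lambda g_n\big).$$

The quantity $V_n=|a_n|^2/\vartheta+|q_n|^2/(1-\vartheta)$ satisfies

$$|x_n|^2\le V_n,\qquad V_{n+1}\le V_n-2\lambda\langle g_n,x_n\rangle+\lambda^2|g_n|^2.$$

So (2.5) holds with $\kappa=\lambda/2$ and $M=\vartheta^{-1/2}$. For $j<n$,

$$h_{nj}=\vartheta\lambda+(1-\vartheta)\lambda\prod_{j\le i<n}(1-\alpha_i)\in[\vartheta\lambda,\lambda].$$

Hence $\Pi_J\ge\vartheta\Lambda_J$, and Theorem 2.2(a) excludes strong convergence.

For (2.7), we use the known correspondence between inertial and anchored schemes (compare [19]). Define $a_n$ by

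$$(p-1)a_n=(n+p-1)x_n-n(x_{n-1}-\lambda Ax_{n-1}).$$

Then $a_0=x_0$, and (2.7) gives $(p-1)(a_{n+1}-a_n)=-\lambda(p/2-1)Ax_n$. Thus (2.7) is (2.6) with $\alpha_n=(p-1)/(n+p)$ and $\vartheta=(p-2)/(2p-2)\in(0,1)$. □

## References

[1] Y. Arjevani, O. Shamir, *On the iteration complexity of oblivious first-order optimization algorithms*, Proc. 33rd International Conference on Machine Learning, 2016, 908-916.

[2] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal., **28**(1978), 369-376.

[3] J.-B. Baillon, G. Haddad, *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math., **26**(1977), 137-150.

[4] H.H. Bauschke, E. Matoušková, S. Reich, *Projection and proximal point methods: convergence results and counterexamples*, Nonlinear Anal., **56**(2004), 715-738.

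[5] H.H. Bauschke, T.T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491, 2026.

[6] R.I. Boţ, D.-K. Nguyen, *Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of o(1/k)*, SIAM J. Numer. Anal., **61**(2023), 2813-2843.

[7] Z. Chen, *A unifying view of anchoring via operator-side Tikhonov regularization*, arXiv:2605.30905, 2026.

[8] Y. Drori, M.eboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Math. Program., **145**(2014), 451-482.

[9] A. Genel, J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22**(1975), 81-86.

[10] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., **29**(1991), 403-419.

[11] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73**(1967), 957-961.

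[12] H.S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57**(2004), 35-61.

[13] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Matecon, **12**(1976), 747-756.

[14] L. Lessard, B. Recht, A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., **26**(2016), 57-95.

[15] P.-E. Maingé, *Strong convergence of projected reflected gradient methods for variational inequalities*, Fixed Point Theory, **19**(2018), no. 2, 659-680.

[16] Yu. Malitsky, *Projected reflected gradient methods for monotone variational inequalities*, SIAM J. Optim., **25**(2015), 502-520.

[17] R. Plato, *Converse results, saturation and quasi-optimality for Lavrentiev regularization of accretive problems*, SIAM J. Numer. Anal., **55**(2017), 1315-1329.

[18] T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc., **135**(2007), 99-106.

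[19] Q. Tran-Dinh, *From Halpern's fixed-point iterations to Nesterov's accelerated interpretations for root-finding problems*, Comput. Optim. Appl., **87**(2024), 181-218.

[20] P. Tseng, *On linear convergence of iterative methods for the variational inequality problem*, J. Comput. Appl. Math., **60**(1995), 237-252.
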